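# HOW MANY VARYING COEFFICIENT MODELS CAN HAVE BOUNDED SMOOTHING WEIGHTS?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Li, Racine & Zhang (2018) base their optimality theory for averaged varying coefficient models on an $O(p^2)$ bound for the absolute row sums of the kernel hat matrices, where $p$ is the number of regressors. They conjecture that $O(1)$ may be attainable. We assume, as they do, bounded regressors with a bounded inverse conditional second-moment matrix, and we require $p$ to grow slowly relative to the local sample size and the smoothing bias. For every such design, the average row sum is of order at least $\log S/\log(2\log p/\log S)$ for $S$ nested candidates, and of order exactly $\sqrt p$ for all subsets. The conjecture therefore fails for both of the standard candidate lists. When $p$ is a power of two, a factorial design attains the nested bound for every $S$. For such $p$, some design and some list of $S$ candidates have bounded row sums if and only if $\log S=O(\log^2p)$, and the list can be nested if and only if $S\le(\log p)^{O(1)}$. Under the same conditions, the general row sum bound can be lowered from $O(p^2)$ to $O(p)$, and no further.

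*Key words and phrases.* Model Averaging, Kernel Smoothing, Hat Matrix, Lebesgue Constant.

## 1. Introduction

A practitioner who averages over semiparametric candidates works with hat matrices that are no longer projections. The optimality arguments of Hansen (2007) and Wan, Zhang & Zou (2010) then need some control on the size of these matrices. A common device, which goes back to Speckman (1988) and is used by Zhang & Wang (2015), is to assume that their absolute row and column sums are bounded. The row sum has a direct meaning. It is the largest change in a fitted value that can result from changing each response by at most one, so it measures how much a smoother can amplify misspecification.

Li, Li, Racine & Zhang (2018), henceforth LLRZ, average kernel estimators of varying coefficient models with up to $p$ regressors. They derive the bound $O(p^2)$ for the row sums and pay for it with a factor $p^{4N}$ in their rate condition, where $4N$ is the number of error moments. After their Condition (14), they conjecture that the bound might be brought down to $O(1)$. Later work on related models, such as Zhuang, Lv & Li (2026), still carries a power of $p$ in its rate condition.

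One unfavourable design is easy to find, since independent random signs give row sums of order $\sqrt p$ by Khintchine's inequality. The harder question is whether *any* design meeting the assumptions of LLRZ has bounded row sums. We show that the answer is governed by the number of candidates. In the slow growth regime specified in Section 2, no such design exists for the complete nested list used in their simulations, or for the list of all subsets used in their application. We also find the length at which a nested list, or an arbitrary list, forces the row sums to diverge.

The population version of a row sum is a Lebesgue function. Its role in series regression is studied by Huang (2003), Belloni, Chernozhukov, Chetverikov & Kato (2015) and Maran & Szepesvári (2026), who give upper bounds and examples for particular bases and designs. The closest lower bounds come from Fourier analysis. Olevskii (1967) proved that the Lebesgue functions of a uniformly bounded orthonormal system must grow logarithmically, and Bochkarev (1975) proved this for their arithmetic means. Kwapień & Szarek (1979) treated biorthogonal systems. For orthonormal regressors and the complete nested list, our population bound reduces to this classical result. We also borrow Bochkarev's idea of comparing increments at dyadic distances with an $L^1$ norm, which Kashin (1978) related to Gagliardo–Nirenberg inequalities.

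Those theorems concern the whole sequence of partial sums, whereas a model averager chooses which candidates to include. Our contribution is a bound for an *arbitrary selection* of nested models with the sharp dependence on their number, together with a counting bound for non-nested models. Both allow correlated regressors with no restriction on the largest eigenvalue of their second-moment matrix. We know of no earlier version of the sharp nested bound, even for orthonormal systems.

Section 2 states the conditions and the lower bounds. Section 3 gives designs that attain them, and Section 4 concludes. All proofs are in Appendix A.

## 2. Lower Bounds for the Smoothing Weights

2.1. **Model and estimators.** Let $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $X_i\in\mathbb R^p$ and $p\ge2$. The law, the dimension $p$ and the number of candidates $S\ge2$ may depend on $n$. Candidate $s$ regresses $Y_i$ on the subvector $X_{i,(s)}$ indexed by a nonempty set $A_s\subseteq\{1,\dots,p\}$, with coefficients that are functions of $Z_i$. The sets $A_s$ are distinct, and the list is *nested* if $A_1\subset\dots\subset A_S$. All candidates use the same $Z_i$, as in both numerical studies of LLRZ.

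Let $\kappa_s(u,z)\in[0,1]$ be the nonrandom kernel weight that candidate $s$ gives to an observation at $u$ when fitting at $z$. This covers continuous, categorical and mixed $Z$, with different bandwidths for different candidates. The local constant estimator has hat matrix

$$P_{(s),ij}=X_{i,(s)}'\Big[\sum_{l=1}^n\kappa_s(Z_l,Z_i)X_{l,(s)}X_{l,(s)}'\Big]^{-1}X_{j,(s)}\,\kappa_s(Z_j,Z_i). \tag{1}$$

A row for which the inverse does not exist may be defined arbitrarily. We study

$$r_{s,i}=\sum_{j=1}^n|P_{(s),ij}|,\qquad M_n=\max_{s,i}r_{s,i},\qquad \overline M_n=\frac1{nS}\sum_{s,i}r_{s,i}. \tag{2}$$

The conjecture is that $M_n=O(1)$. Our main lower bounds hold for the smaller quantity $\overline M_n$, which is also the average absolute column sum.

2.2. **Conditions and main results.** Logarithms are to base two unless written $\ln$, and $m=\lceil\log p\rceil$. Let $\nu_z$ be the law of $X_i$ given $Z_i=z$, where $z$ ranges over the support of $Z_i$, and let $\Theta(z)=[E(X_iX_i'|Z_i=z)]^{-1}$. Define

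$$H_n=\inf_{s,z}E\kappa_s(Z_i,z),\qquad \eta_n=\sup_{s,z}\sup_{|f|\le1}\left|\frac{E[\kappa_s(Z_i,z)f(X_i)]}{E\kappa_s(Z_i,z)}-\int f\,d\nu_z\right|,$$

and put $e_n=\eta_n+\{\log(nS)/(nH_n)\}^{1/2}$. Our conditions are that, for a constant $\delta\in(0,1]$,

$$\max_j|X_{ij}|\le1, \tag{3}$$

$$\Theta(z)\text{ exists and }\max_j\Theta_{jj}(z)\le\delta^{-2}\text{ for all }z, \tag{4}$$

$$p^3e_n\to0. \tag{5}$$

After rescaling, (3) and (4) are assumptions (i) and (ii) in Appendix A of LLRZ whenever the full model is a candidate. Condition (5) is a quantitative replacement for their bandwidth assumption. Here $nH_n$ is the smallest local sample size and $\eta_n$ is a smoothing bias. For example, suppose that $Z_i$ has a density bounded below on a cube, that $z\mapsto\nu_z$ is Lipschitz in total variation, and that the kernel is compactly supported and bounded below near zero. Then $H_n$ is at least of the order of the smallest product of bandwidths, and $\eta_n$ is at most of the order of the largest bandwidth. We have $\eta_n=0$ if $X_i$ is independent of $Z_i$, or if a categorical $Z_i$ is handled cell by cell.

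Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\delta$. For $2\le S\le p$, let

$$\psi(S,p)=\frac{\log S}{\log(2m/\log S)}. \tag{6}$$

**Theorem 2.1.** *Under conditions (3)–(5), every nested list satisfies*

$$\overline M_n\ge c\{1+\psi(S,p)\}$$

*with probability tending to one.*

The function $\psi$ stays bounded exactly when $S\le(\log 2p)^{O(1)}$. It is of order $\log p$ once $S$ is at least a fixed power of $p$. For the complete nested list, the growth restriction in (5) can be removed.

**Corollary 2.1.** *Let $A_s=\{1,\dots,s\}$ for $s=1,\dots,p$. Under conditions (3) and (4), if $p\to\infty$ and $e_n\to0$, then $M_n\to\infty$ in probability. If in addition $p\le n$ and $e_n=O(n^{-a})$ for some $a>0$, then $M_n\ge c'\log p$ with probability tending to one, where $c'>0$ depends only on $\delta$ and $a$.*

Dropping the nesting allows longer lists, but only up to a point.

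**Theorem 2.2.** *Under conditions (3)–(5), every list satisfies*

$$\overline M_n\ge c\Big\{1+\frac{\sqrt{\log S}}{\log p}\Big\}$$

*with probability tending to one.*

**Theorem 2.3.** *Under conditions (3)–(5), the list of all $2^p-1$ nonempty subsets satisfies*

$$c\sqrt p\le\overline M_n\le2\sqrt p$$

*with probability tending to one.*

Thus, with all subsets, no admissible design improves on the order given by independent signs.

2.3. **The population inequalities.** Let $\nu$ be a probability measure on $[-1,1]^p$ with invertible second-moment matrix $G$. For $A\subseteq\{1,\dots,p\}$, let $G_A$ be the corresponding principal submatrix, and define

$$D_A(x,y)=x_A'G_A^{-1}y_A,\qquad \rho_A(x)=\int|D_A(x,y)|\,d\nu(y),\qquad \lambda_A=\int\rho_A\,d\nu,$$

with $D_\emptyset=0$. The three theorems rest on the following result, which involves no asymptotics.

**Proposition 2.1.** *Suppose that $\max_j(G^{-1})_{jj}\le\delta^{-2}$. Let $K=256\delta^{-4}$ and $L>0$.*

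*(a) In any nested list, the number of sets with $\lambda_A\le L$ is at most*

$$\sum_{0\le i\le16K^2L}2^i\binom mi.$$

*(b) At most $2^{CL^2\log^2p}$ nonempty sets $A$ have $\lambda_A\le L$.*

*(c) The average of $\lambda_A$ over all nonempty $A$ lies between $\delta^4\sqrt p/28$ and $\sqrt p$.*

Two special cases are of independent interest. If $\nu$ is the empirical law of the rows of a design matrix, then $\lambda_A$ is exactly the average absolute row sum of the ordinary least-squares hat matrix. If $\nu$ is the joint law of a rescaled uniformly bounded orthonormal system, part (a) shows that only polylogarithmically many of its first $p$ partial sum operators can have Lebesgue constant below a fixed level.

## 3. Designs That Attain the Bounds

Let $p=2^m$, and let $B_1,\dots,B_m$ be independent uniform signs that are independent of $Z$. The *factorial design* has as regressors all $p$ products $\prod_lB_l^{k_l}$, ordered by the integer $k\in\{0,\dots,p-1\}$ with binary digits $k_l$. These are the Walsh functions, and they satisfy (3) and (4) with $\delta=1$.

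**Theorem 3.1.** *Consider the factorial design, with kernel weights that satisfy (5).*

*(a) For every $2\le S\le p$, there is a nested list of $S$ candidates, including the full model, with $M_n\le1+2\psi(S,p)+o_p(1)$.*

*(b) Fix an integer $t\ge0$. If $m$ is sufficiently large and $\log S\le2^tm^2/5$, there is a list of $S$ candidates, including the full model, with $M_n\le2^t+o_p(1)$.*

Part (a) matches Theorem 2.1 up to a constant for every $S$. Now let $p\to\infty$ through powers of two, and maintain (3)–(5). Combining Theorem 3.1 with Theorems 2.1 and 2.2, some design and some list have $M_n=O_p(1)$ if and only if

$$S\le(\log p)^{O(1)}\quad\text{for nested lists},\qquad \log S=O(\log^2p)\quad\text{for arbitrary lists}.$$

The last result identifies the best bound that is valid for all designs.

**Theorem 3.2.** *Under conditions (3)–(5), $M_n\le p/\delta+o_p(1)$. Conversely, for every $p$ there is a law of $X_i$, independent of $Z_i$ and satisfying (3) and (4) with $\delta^{-2}=13$, with the following property. Under (5), any list that contains the full model has $M_n\ge p/5$ with probability tending to one.*

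3.1. **Discussion.** The obstruction comes from (3) and (4) together. Nested Haar functions have $\rho_A\equiv1$ for every model size, because the projections are conditional expectations. They violate (3) when normalized in $L^2$, and they violate (4) when normalized in the supremum norm.

LLRZ use their Condition (14) to bound the squared spectral norm by the product of the largest row and column sums. If both sums are $O(b_n)$, this argument puts a factor $b_n^{2N}$ in their Condition (13). Under (3)–(5), that factor is at least of order $(\log p)^{2N}$ for the complete nested list and $p^N$ for all subsets, whatever the design.

This limits the condition, and does not show that Mallows averaging fails to be optimal. With a categorical $Z$ handled cell by cell, each $P_{(s)}$ is an orthogonal projection with spectral norm one, while our lower bounds still apply. A dimension-free optimality theory for these lists must therefore control the spectral norm by other means.

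## 4. Concluding Remarks

Under (3)–(5), bounded row sums are compatible only with short candidate lists, and we have found how short these must be. Two questions remain open. First, for arbitrary lists, Theorem 2.2 locates the threshold for boundedness but may miss the exact order beyond it. The gap is at most a factor of order $\log p$, because subsets of the first $\lceil\log(S+1)\rceil$ factorial regressors have $\rho_A\le\sqrt{|A|}$. Second, we have not tried to optimize the exponent in (5).

## Appendix A. Proofs

Let $\nu$ be as in Proposition 2.1, and regard each coordinate $x_j$ as an element of $L^2(\nu)$. Then $D_A$ is the kernel of the orthogonal projection $\Pi_A$ onto $V_A=\operatorname{span}\{x_j:j\in A\}$. For functions of $(x,y)$, the norm $\|\cdot\|_2$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\nu\otimes\nu$.

The squared distance from $x_j$ to the span of the other coordinates is $1/(G^{-1})_{jj}\ge\delta^2$. The distance to a smaller span is no smaller, so every $G_A^{-1}$ has diagonal entries at most $\delta^{-2}$. For $x\in[-1,1]^p$, the Cauchy–Schwarz and triangle inequalities give

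$$\rho_A(x)\le D_A(x,x)^{1/2}\le p/\delta,\qquad \|D_A\|_2^2=\int D_A(x,x)\,d\nu(x)=|A|. \tag{A.1}$$

Let $f_j(x,y)=x_jy_j$ and $a_j(A)=\langle D_A,f_j\rangle=\int(\Pi_Ax_j)^2d\nu$. Then

$$a_j(A)-a_j(B)=\operatorname{dist}(x_j,V_B)^2\ge\delta^2\qquad\text{if }j\in A\setminus B. \tag{A.2}$$

Taking $B=\emptyset$ and using $|f_j|\le1$, we obtain

$$\delta^2\le\lambda_A\le|A|^{1/2}\qquad\text{for }A\ne\emptyset. \tag{A.3}$$

The first lemma shows that adding $g$ regressors changes the kernel substantially even after truncation at a height of order $g$.

**Lemma A.1.** *Let $A\subset B$, $g=|B\setminus A|\ge1$ and $Q=D_B-D_A$. Then $\|\min(|Q|,Kg)\|_2^2\ge2g/K$.*

*Proof.* Let $J=B\setminus A$, and let $\Gamma$ be the Gram matrix of the residuals $(I-\Pi_A)x_j$, $j\in J$. It is a Schur complement, so $\Gamma^{-1}$ is the $J\times J$ block of $G_B^{-1}$. Hence $\operatorname{trace}(\Gamma^{-1})\le g\delta^{-2}$.

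Let $F$ be the orthogonal projection in $\mathbb R^J$ onto the eigenvectors of $G_J$ with eigenvalue at most 2. Since $\operatorname{trace}(G_J)\le g$, we have $\operatorname{trace}(F)\ge g/2$. Put $T(x,y)=x_J'Fy_J$. For every $x$ in the cube,

$$\int T(x,y)^2\,d\nu(y)=x_J'FG_JFx_J\le2g. \tag{A.4}$$

By the Cauchy–Schwarz inequality for traces,

$$\langle Q,T\rangle=\operatorname{trace}(F\Gamma)\ge\frac{\{\operatorname{trace}(F)\}^2}{\operatorname{trace}(F\Gamma^{-1})}\ge\frac{\delta^2g}4. \tag{A.5}$$

Now $Q$ is the kernel of an orthogonal projection of rank $g$. Therefore $\|Q\|_2^2=\int Q(x,x)\,d\nu=g$ and $Q(x,y)^2\le Q(x,x)Q(y,y)$. The set $E=\{x:Q(x,x)>Kg\}$ has $\nu(E)\le1/K$. Let $U$ be the set of pairs $(x,y)$ with $x\in E$ or $y\in E$. Outside $U$, we have $|Q|\le Kg$.

By (A.4) and symmetry, $\|T1_U\|_2^2\le4g/K$. It follows that

$$|\langle Q1_U,T\rangle|\le2g/\sqrt K=\delta^2g/8.$$

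Subtracting this from (A.5) gives $\langle Q1_{U^c},T\rangle\ge\delta^2g/8$. Since $\|T\|_2^2\le2g$, we conclude that

$$\|\min(|Q|,Kg)\|_2^2\ge\|Q1_{U^c}\|_2^2\ge\delta^4g/128=2g/K.\qquad\square$$

*Proof of Proposition 2.1(a).* The *scale* of a positive integer $g$ is $\lfloor\log g\rfloor$. The difference between two model sizes in the list has scale in $\{0,\dots,m-1\}$. For $j$ in this range, let $t_j=2^{j+1}K$, and say that $A$ *marks* $j$ if

$$t_j^{-1}\|\min(|D_A|,t_j)\|_2^2\ge\frac1{4K^2}.$$

We first show that a set with small $\lambda_A$ marks few scales. For $u\ge0$,

$$\sum_j\frac{\min(u,t_j)^2}{t_j}=\sum_{t_j\le u}t_j+\sum_{t_j>u}\frac{u^2}{t_j}\le4u.$$

Taking $u=|D_A(x,y)|$ and integrating shows that $A$ marks at most $16K^2\lambda_A$ scales.

Next, let $A\subset B$, and let $j$ be the scale of $g=|B|-|A|$. Then $t_j\ge Kg$ and $2g/K\ge t_j/K^2$. The map $u\mapsto\min(|u|,t_j)$ is subadditive, so Lemma A.1 gives

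$$\frac{t_j}{K^2}\le\|\min(|D_B-D_A|,t_j)\|_2^2\le2\|\min(|D_A|,t_j)\|_2^2+2\|\min(|D_B|,t_j)\|_2^2.$$

Hence at least one of $A$ and $B$ marks $j$.

Group the sets in the list according to the set $\mathcal M$ of scales that they mark. Within a group, every difference of sizes has its scale in $\mathcal M$. We claim that a set of integers with this property has at most $2^{|\mathcal M|}$ elements. This is clear if $\mathcal M$ is empty. Otherwise, let $j=\max\mathcal M$. The integers lie in a half-open interval of length $2^{j+1}$. Within each half of that interval, all differences have scale in $\mathcal M\setminus\{j\}$, and the claim follows by induction.

Summing $2^{|\mathcal M|}$ over all $\mathcal M$ with $|\mathcal M|\le16K^2L$ proves (a). $\square$

*Proof of Proposition 2.1(b).* We use Maurey's sampling method (Pisier 1981), which Bruck & Smolensky (1992) applied to Boolean functions of small spectral norm. A preliminary step replaces $\nu\otimes\nu$ by a pool of polynomially many points.

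Let $\mathcal A$ be the collection of nonempty sets with $\lambda_A\le L$. By (A.3), we may assume that $L\ge\delta^2$. Write $a(A)=(a_j(A))_{j\le p}$ and $f=(f_j)_{j\le p}$. Draw $\omega_1,\dots,\omega_W$ independently from $\nu\otimes\nu$, where $W=\lceil100p^2\delta^{-4}\rceil$, and put

$$b(A)=W^{-1}\sum_{w=1}^WD_A(\omega_w)f(\omega_w).$$

By (A.1), the $j$th coordinate of $b(A)$ has mean $a_j(A)$ and variance at most $p/W$. Chebyshev's inequality with a union bound, and Markov's inequality, show that each of the events

$$\|b(A)-a(A)\|_\infty\le\delta^2/5,\qquad W^{-1}\sum_w|D_A(\omega_w)|\le4L$$

has probability at least $3/4$. We can therefore fix a pool for which both hold for at least half of the sets in $\mathcal A$.

For such a set, $b(A)$ is a convex combination of the $2W$ vectors $\pm4Lf(\omega_w)$. Sample $R=\lceil800L^2\delta^{-4}\ln(4p)\rceil$ of these vectors independently, using the convex weights as probabilities. By Hoeffding's inequality, their average differs from $b(A)$ by more than $\delta^2/5$ in some coordinate with probability at most

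$$2p\exp\{-R\delta^4/(800L^2)\}\le1/2.$$

So $a(A)$ is within $2\delta^2/5$, in the supremum norm, of one of at most $(2W)^R$ averages. By (A.2), no average serves two different sets. Hence $|\mathcal A|\le2(2W)^R$, which proves (b). $\square$

*Proof of Proposition 2.1(c).* The upper bound follows from (A.3). For the lower bound, let $u_1,\dots,u_p$ be independent uniform signs, and put $A=\{j:u_j=1\}$ and $T=\sum_ju_jf_j$. Conditioning on all signs except the $j$th and using (A.2) gives $E[u_ja_j(A)]\ge\delta^2/2$. Thus $E\langle D_A,T\rangle\ge\delta^2p/2$.

At each point $(x,y)$, we have $ET^4\le3p^2$. Also $|T|\le\tau+T^2/\tau$ for any $\tau>0$. By the Cauchy–Schwarz inequality and (A.1),

$$\delta^2p/2\le\tau E\lambda_A+\tau^{-1}\sqrt p\,\sqrt3\,p.$$

The choice $\tau=4\sqrt3\,\delta^{-2}\sqrt p$ gives $E\lambda_A\ge\delta^4\sqrt p/(16\sqrt3)\ge\delta^4\sqrt p/28$. Removing the empty set only raises the average. $\square$

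We now pass to the matrices (1). A superscript $z$ indicates that $\nu=\nu_z$.

**Lemma A.2.** *Under conditions (3)–(5),*

$$\max_{s,i}\big|r_{s,i}-\rho^{Z_i}_{A_s}(X_i)\big|=o_p(1),\qquad \overline M_n=E\Big[S^{-1}\sum_s\lambda^{Z_1}_{A_s}\Big]+o_p(1).$$

*Proof.* Since $H_n\le1$, condition (5) implies $p^6/n\to0$. Fix $s$ and $i$, and condition on $(X_i,Z_i)=(x,z)$. Write $\kappa_l=\kappa_s(Z_l,z)$, $H=E\kappa_s(Z,z)$ for an independent copy $Z$, and $\ell=\ln(nS)$. Then $\ell/(nH)\to0$ uniformly in $s$ and $z$. Let $\hat\nu$ be the probability measure that puts mass proportional to $\kappa_l$ at $X_l$, for $l=1,\dots,n$.

Take a function $f$ with $|f|\le1$, which may depend on $(x,z)$, and let $\bar f=E[\kappa_s(Z,z)f(X)]/H$. For $l\ne i$, the variables $\kappa_l\{f(X_l)-\bar f\}$ are independent and centered. They are bounded by 2 and have variance at most $4H$. The term with $l=i$ is also bounded by 2. Apply Bernstein's inequality to these variables and to the $\kappa_l$. For large $n$, with probability at least $1-3(nS)^{-4}$,

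$$\Big|\sum_l\kappa_l\{f(X_l)-\bar f\}\Big|\le C\sqrt{nH\ell},\qquad \sum_l\kappa_l\ge nH/2.$$

By the definition of $\eta_n$, it follows that

$$\Big|\int f\,d\hat\nu-\int f\,d\nu_z\Big|\le Ce_n. \tag{A.6}$$

We use (A.6) for the functions $y_jy_k$ and for $\delta^2p^{-2}|D^z_{A_s}(x,y)|$, which is at most one by (A.1). There are at most $p^2+1\le n$ such functions for large $n$. A union bound shows that, with probability tending to one, (A.6) holds for all of them and for all $s$ and $i$. We work on this event.

Restrict all vectors to the coordinates in $A_s$, and let $G$ and $\hat G$ be the second-moment matrices of $\nu_z$ and $\hat\nu$. In the spectral norm, $\|\hat G-G\|\le Cpe_n$ and $\|G^{-1}\|\le\operatorname{trace}(G^{-1})\le p\delta^{-2}$. Hence $\tilde G=G^{-1/2}\hat GG^{-1/2}$ satisfies $\|\tilde G-I\|\le Cp^2e_n\to0$. In particular, $\hat G$ is invertible and

$$r_{s,i}=\int|x'\hat G^{-1}y|\,d\hat\nu(y).$$

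Let $v=G^{-1/2}x$, which has length at most $p/\delta$ by (A.1). By the Cauchy–Schwarz inequality,

$$\int|x'(\hat G^{-1}-G^{-1})y|\,d\hat\nu(y)\le\{v'(I-\tilde G)\tilde G^{-1}(I-\tilde G)v\}^{1/2}\le Cp^3e_n.$$

Also, (A.6) shows that $\int|x'G^{-1}y|\,d\hat\nu(y)$ is within $Cp^2e_n$ of $\rho^z_{A_s}(x)$. This proves the first assertion.

The variables $S^{-1}\sum_s\rho^{Z_i}_{A_s}(X_i)$ are independent and identically distributed. Their mean is the expectation in the statement, and their second moment is at most $p$ by (A.1). Since $p/n\to0$, the second assertion follows from Chebyshev's inequality. $\square$

*Proof of Theorem 2.1.* Fix $z$. We first show that any $S\ge2$ nested sets with $\lambda^z_A\le L$ satisfy

$$r:=16K^2L\ge\psi(S,p)/6. \tag{A.7}$$

If $r\ge m$, this holds because $\psi(S,p)\le\log S\le m$. If $r<m$, Proposition 2.1(a) and the standard bound $\sum_{i\le r}\binom mi\le(em/r)^r$ give $S\le(2em/r)^r$. Put $\alpha=(\log S)/r$ and $\beta=\log(2m/\log S)\ge1$. Then

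$$\alpha\le\beta+\log(e\alpha)\le\beta+\alpha/2+2.$$

So $\alpha\le6\beta$, which is (A.7).

For $S\ge3$, apply (A.7) to the $\lceil S/2\rceil$ sets with the smallest values of $\lambda^z_A$. Since $\log\lceil S/2\rceil\ge\frac12\log S$, we have $\psi(\lceil S/2\rceil,p)\ge\psi(S,p)/4$. Hence at least half of the candidates have $\lambda^z_A\ge c\psi(S,p)$. Together with (A.3), this gives

$$S^{-1}\sum_s\lambda^z_{A_s}\ge c\{1+\psi(S,p)\}.$$

For $S=2$, the same bound follows from (A.3) alone, because $\psi(2,p)\le1$. The bound holds for every $z$, so Lemma A.2 completes the proof. $\square$

*Proof of Corollary 2.1.* Let $p'=\min(p,\lfloor e_n^{-1/4}\rfloor)$, so that $p'\to\infty$. The first $p'$ regressors inherit (3) and (4). The value of $e_n$ for the first $p'$ candidates is no larger than for the whole list, so these candidates satisfy (5). Since $\psi(p',p')\ge\frac12\log p'$, Theorem 2.1 gives $M_n\ge c\log p'$ with probability tending to one. Under the additional assumptions, $\log p'\ge\min(1,a/5)\log p$ for large $n$. $\square$

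*Proofs of Theorems 2.2 and 2.3.* Fix $z$, and let $S\ge3$. Apply Proposition 2.1(b) to the $\lceil S/2\rceil$ sets with the smallest values of $\lambda^z_A$. It shows that at least half of the candidates have $\lambda^z_A\ge c\sqrt{\log S}/\log p$. Inequality (A.3) supplies the constant term and covers $S=2$. Lemma A.2 now gives Theorem 2.2. Theorem 2.3 follows from Proposition 2.1(c) and Lemma A.2. $\square$

*Proof of Theorem 3.1.* We use standard properties of Walsh kernels (Fine 1949). Identify the indices $k$ with vectors in $\mathbb F_2^m$, and write $\chi_k(b)=\prod_lb_l^{k_l}$. At two sign vectors $b$ and $\tilde b$, the kernel $D_A$ equals $\sum_{k\in A}\chi_k(b\tilde b)$, where the product $b\tilde b$ is taken coordinatewise.

If $V$ is a subspace, then $\sum_{k\in V}\chi_k$ is nonnegative and has mean one. Replacing $V$ by a coset only multiplies this sum by a function with values $\pm1$. Therefore $\rho_A\le r$ everywhere if $A$ is a disjoint union of $r$ cosets. By Lemma A.2, a list of such sets has $M_n\le r+o_p(1)$.

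For (a), suppose that the binary expansion of $k$ has $i$ ones. Then $\{0,\dots,k-1\}$ is a disjoint union of $i$ dyadic blocks, each of which is a coset. For $r\ge1$, the number of sizes $k\in\{1,\dots,p\}$ with at most $r$ ones is $\phi(r)=\sum_{i=0}^r\binom mi$, and $k=p$ is among them.

Let $r\ge1$ be the least integer with $\phi(r)\ge S$, and choose $S$ of these sizes, including $p$. It remains to show that $d=r-1\le2\psi(S,p)$, and we may assume that $d\ge1$. We have $S>\phi(d)\ge\max\{2^d,(m/d)^d\}$. Hence

$$d<\log S,\qquad d\log(m/\log S)\le d\log(m/d)<\log S.$$

Adding these inequalities gives $d\log(2m/\log S)<2\log S$, as required.

For (b), write $\mathbb F_2^m=\mathbb F_2^t\times\mathbb F_2^{m-t}$, and consider the sets

$$A=\bigcup_{u\in\mathbb F_2^t}\{u\}\times V_u,$$

where the $V_u$ are arbitrary subspaces of $\mathbb F_2^{m-t}$. Each such set is a disjoint union of $2^t$ cosets, and the full model is one of them. Counting graphs of linear maps shows that $\mathbb F_2^d$ has at least $2^{\lfloor d^2/4\rfloor}$ subspaces. The logarithm of the number of sets is thus at least $2^t\lfloor(m-t)^2/4\rfloor$, which exceeds $2^tm^2/5$ for large $m$. $\square$

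*Proof of Theorem 3.2.* The upper bound follows from (A.1) and Lemma A.2.

For the example, let $u_0,u_1,\dots,u_p$ be independent uniform signs, and let $\bar u=p^{-1}\sum_{j=1}^pu_j$. With probability $p^{-2}$, let $X$ be the vector $\mathbf 1$ of ones. Otherwise, let

$$X_j=(u_j-\bar u+u_0/p)/3,\qquad j=1,\dots,p.$$

Condition (3) holds. With $\Lambda=\mathbf 1\mathbf 1'/p$ and $\alpha=(1-p^{-2})/9\ge1/12$, we have

$$G=\alpha(I-\Lambda)+\frac{1+\alpha}p\Lambda,\qquad G^{-1}=\alpha^{-1}(I-\Lambda)+\frac p{1+\alpha}\Lambda.$$

So $(G^{-1})_{jj}\le13$. In the second case, $|\mathbf 1'X|=1/3$. The full model therefore has

$$\rho_{\{1,\dots,p\}}(\mathbf 1)=\frac p{1+\alpha}E|\mathbf 1'X|\ge\frac{3\alpha p}{1+\alpha}\ge\frac{3p}{13}.$$

Since $n/p^2\to\infty$, some $X_i$ equals $\mathbf 1$ with probability tending to one. As $3/13>1/5$, Lemma A.2 gives the claim. $\square$
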